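# Asynchronous Actor-Critic Learning without a Minimum Update Proportion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best-response actor-critic algorithm of Perkins and Leslie is studied with no lower bound on how often any state or action is updated. The agent follows its actor with some fixed positive probability and otherwise explores arbitrarily. For actor and critic step sizes of orders $n^{-p}$ and $n^{-g}$, the usual two-timescale condition is $g<p$. This is shown to be insufficient, and the separation required depends on the number of states, $K$. If $g<p^K$, then playing every state-action pair infinitely often implies convergence to optimality. For every $g<p<1$, the algorithm can cycle for ever on a decision process with at most $8\log g/\log p+7$ states. Hence $p=1$ is the only exponent which is safe on all finite problems. As an application, the exact condition under which such an actor needs no added exploration is obtained.

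## 1. Introduction

A learning algorithm which follows one trajectory of a Markov decision process (MDP) updates only the states it visits. Perkins and Leslie [12] analyse such processes through the differential inclusion

$$\frac{dx}{dt}\in\Omega^{\varepsilon}\cdot F(x),\tag{1.1}$$

where $F$ is the mean field and $\Omega^\varepsilon$ is the set of diagonal matrices with entries in $[\varepsilon,1]$. Here $\varepsilon>0$ because every component receives a minimum proportion of the updates. Their application is an actor-critic algorithm in which a strategy moves slowly towards a best response to estimated action values. The minimum proportion is secured by ergodicity and constant uniform exploration. Konda and Borkar [8] assume it directly.

We ask what becomes of this algorithm when there is no minimum proportion. For Q-learning, playing every state-action pair infinitely often is enough [14]. For the actor-critic, (1.1) with $\varepsilon=0$ makes every point a rest point. Moreover, each step size is indexed by its own component's counter. The actor at a rarely visited state may therefore move faster than the critic elsewhere, and the two-timescale argument of Borkar [2] is lost.

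Suppose that the actor and critic have step sizes of orders $n^{-p}$ and $n^{-g}$, with $1/2<g<p\le1$, and that the agent follows the actor with probability at least $\kappa\in(0,1)$. Let $K^*$ be the least number of states for which the algorithm can fail although every pair is played infinitely often. We prove that

$$K^*=\infty\quad\text{if }p=1,\qquad\quad \frac{\log g}{\log p}\le K^*\le 8\,\frac{\log g}{\log p}+7\quad\text{if }p<1.\tag{1.2}$$

The reason is as follows. A state which has been visited $N$ times needs about $N^p$ further visits to change its action. The states to which the new action leads then inherit about $N^p$ visits. Along a chain this guarantee weakens to $N^{p^2},N^{p^3},\dots$, whereas a critic with $N$ updates behind it needs about $N^g$ more to forget an old value. When $p=1$ nothing is lost along the chain.

The closest earlier work on arbitrary update orders is by Williams and Baird [16]. They showed that asynchronous policy iteration can cycle, and that it converges from an initial condition which makes the values monotone. Bertsekas and Yu [1] obtain convergence in any order by changing the evaluation step. We leave the algorithm unchanged and prove that monotonicity emerges in the limit. Our counterexample borrows from [16] the idea that an actor can magnify a fall in value by switching to an action with an outdated estimate. The new difficulty is to repeat this indefinitely while the agent keeps playing, and so correcting, the actions which the actor prefers.

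Several recent papers weaken exploration assumptions in other ways. Hu, Ji and Telgarsky [6], Li and Lan [9] and Ju and Lan [7] dispense with added exploration for mirror descent actors. They evaluate each policy on a long batch, and assume either an optimal policy which explores the state space or uniform mixing. Hamza and Chen [5] need only one irreducible policy, with exploration decoupled from the actor. D'Andrea and Light [4] let exploration vanish on a prescribed schedule. Non-convergence under non-uniform updating is known for Monte Carlo optimistic policy iteration [3, 11], which has no slow actor. To our knowledge neither half of (1.2) was known.

Section 2 sets out the algorithm. Section 3 states the main results and proves convergence, and Section 4 constructs the counterexample. Section 5 applies the convergence theorem to an agent which never explores. The martingale estimates are left to an appendix.

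## 2. Background

### 2.1 The Algorithm

Let $\langle\mathcal S,\mathcal A,P,r,\beta\rangle$ be a finite MDP with $K=|\mathcal S|$, discount factor $\beta\in(0,1)$ and optimal action values $Q^*$. At iteration $n\ge0$ the agent is in state $s_n$, plays $a_n\in\mathcal A(s_n)$, receives $R_n$ and moves to $s_{n+1}$. Define the counters and step sizes

$$\nu_n(s):=\#\{t<n: s_t=s\},\qquad \alpha_n(s):=\alpha(\nu_{n+1}(s))\,\mathbb I_{\{s_n=s\}},$$

$$\phi_n(s,a):=\#\{t<n:(s_t,a_t)=(s,a)\},\qquad \gamma_n(s,a):=\gamma(\phi_{n+1}(s,a))\,\mathbb I_{\{(s_n,a_n)=(s,a)\}}.$$

With $V_n(s):=\sum_a\pi_n(s,a)Q_n(s,a)$, the algorithm of [12, Section 5.1] is

$$Q_{n+1}(s,a)=Q_n(s,a)+\gamma_n(s,a)\big[R_n+\beta V_n(s_{n+1})-Q_n(s,a)\big],\tag{2.1}$$

$$\pi_{n+1}(s)=\pi_n(s)+\alpha_n(s)\big[b_n-\pi_n(s)\big].\tag{2.2}$$

Here $b_n$ is any probability vector supported on $\arg\max_aQ_n(s_n,a)$. The initial values are arbitrary. Let $\mathcal F_n$ contain everything determined before $a_n$ is drawn, including $s_n$ and $b_n$.

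### 2.2 The Surviving MDP

We use Lévy's extension of the Borel–Cantelli lemmas [15, Theorem 12.15]. If $E_n\in\mathcal F_{n+1}$, then almost surely $\sum\mathbb I_{E_n}$ and $\sum\mathbb P(E_n\mid\mathcal F_n)$ are both finite or both infinite. In the second case the ratio of their partial sums tends to one.

Call $s'$ a *successor* of $(s,a)$ if $P_{ss'}(a)>0$. By Lévy's lemma, every successor of a pair played infinitely often is visited infinitely often. The pairs played infinitely often therefore form a random MDP, which we call the *surviving MDP*.

## 3. Convergence without a Minimum Update Proportion

### 3.1 Main Results

The assumptions (A1)–(A4) are given in Section 3.2.

**Theorem 3.1.** *Under (A1)–(A4), with probability 1, $Q_n$ converges, and on the surviving MDP its limit is the optimal action value function of that MDP. At each surviving state, the mass which $\pi_n(s)$ gives to the optimal actions of that MDP tends to one.*

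*In particular, almost surely on the event that every pair is played infinitely often, $Q_n\to Q^*$ and $\pi_n$ converges to the set of optimal strategies.*

**Theorem 3.2.** *Let $1/2<g<p<1$ and $\kappa\in(0,1)$, and let $\alpha(n)\asymp n^{-p}$ and $\gamma(n)\asymp n^{-g}$ take values in $(0,1)$. There is an MDP with deterministic rewards and transitions and at most $8\log g/\log p+7$ states, together with initial values and an action rule satisfying (A3), for which the following event has positive probability. Every pair is played infinitely often, $Q_n$ does not converge, and $\limsup_n\pi_n(s,a)=1$ for a strictly suboptimal action.*

For these step sizes (A4) holds when $g<p^K$, so the two theorems give (1.2).

### 3.2 Assumptions

**(A1)** Given $\mathcal F_n$ and $a_n$, the state $s_{n+1}$ has law $P_{s_n\cdot}(a_n)$, and $R_n$ has mean $r(s_n,a_n)$ and variance bounded by a constant.

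**(A2)** The step sizes lie in $(0,1)$, with $\sum\alpha(n)=\infty$. The sequence $\gamma$ is non-increasing, $\sum\gamma(n)^2<\infty$ and $\sup_n\gamma(n)/\gamma(2n)<\infty$.

**(A3)** For some $\kappa>0$, $\ \mathbb P(a_n=a\mid\mathcal F_n)\ge\kappa\,\pi_n(s_n,a)$ for all $n$ and $a$.

**(A4)** For some $p\in(0,1]$ and $c_\alpha<\infty$, $\ \alpha(n)\le c_\alpha n^{-p}$ and $n^{p^K}\gamma(n)\to\infty$.

(A1) and (A2) are standard. (A3) covers pure on-policy play, $\varepsilon_n$-greedy play with $\sup\varepsilon_n<1$, and any history-dependent use of the remaining probability $1-\kappa$. When $p=1$, (A4) reads $\alpha(n)=O(1/n)$ and $n\gamma(n)\to\infty$, and so does not involve the MDP. We assume neither recurrence nor boundedness of the iterates. Set $\gamma(0):=\gamma(1)$.

The following lemma, proved in Appendix A, reduces the problem to a deterministic one.

**Lemma 3.3.** *Under (A1)–(A4) the following hold almost surely.*

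*(i) $B:=\sup_n\|Q_n\|_\infty<\infty$.*

*(ii) For each surviving pair there is a sequence $q_n$ with $q_n-Q_n(s,a)\to0$ and*

$$q_{n+1}=(1-\gamma_n(s,a))\,q_n+\gamma_n(s,a)\,Y_n,\qquad Y_n:=r(s,a)+\beta\sum_{s'}P_{ss'}(a)V_n(s').$$

*(iii) There is a finite $k_0$ such that, whenever $t<t'$ and $\nu_{t'}(s)\ge k_0$, the number of transitions $(s,a,s')$ made during $[t,t')$ is at least*

$$\kappa P_{ss'}(a)\,N\min_{t\le l<t'}\pi_l(s,a)-\sqrt{8N\log\nu_{t'}(s)},\qquad N:=\nu_{t'}(s)-\nu_t(s).$$

### 3.3 Falls in the Value Estimates

Fix a sample path on which Lemma 3.3 holds. We show that $V_n(s)$ cannot keep falling by a fixed amount.

To avoid repeated passage to subsequences, fix a non-principal ultrafilter on $\mathbb N$. In this subsection all times and scales are sequences with a suppressed index, and $\lim$ and $o(1)$ refer to the ultrafilter. Every real sequence then has a limit in $[-\infty,\infty]$, and inequalities need only hold on a set in the ultrafilter. Write $X\ll Y$ if $\lim X/Y=0$, and $X\gtrsim Y$ otherwise. A limiting bound proved for every sequence of times in a given range is uniform over that range, since it applies to the maximising sequence.

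Define the actor's elapsed time at $s$ by $\tau_s(t,t'):=\sum_{l=t}^{t'-1}\alpha_l(s)$, and fix $\theta>0$ with $\beta(1+\theta)<1$.

**Definition 3.4.** A *window* $w=(m,n,M)$ consists of times $0\le m\le n$ and a scale $M\ge1$ with $\lim M=\infty$. For $t\in[m,n]$ put $h_t(s):=\nu_t(s)-\nu_m(s)$. In this window a state $s$ is

- *young* if $\nu_m(s)^p\ll M$;
- *slow* if $1/\gamma(\nu_n(s))\gtrsim\underline M$, where $\underline M:=M^{p^k}$ and $k$ is the number of young states;
- *moving* if $\lim\tau_s(m,n)>\theta$;
- *active at $t$* if $h_t(s)\gtrsim M$;
- *fresh at $t$* if it is not young, is active at $t$, and $1/\gamma(\nu_t(s))\ll h_t(s)$.

The *rank* of $w$ is the triple (number of slow states, number of young states, number of moving states), ordered lexicographically. The *fall* of $w$ is

$$\Delta(w):=\sup\big\{\lim[V_u(s)-V_v(s)]:\ m\le u\le v\le n,\ s\text{ active at }u\big\}\in[0,2B],$$

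with $\sup\emptyset=0$.

We record three consequences. Firstly, shrinking $[m,n]$ while keeping $M$ cannot enlarge the set of young states. It therefore cannot decrease $\underline M$ or enlarge the set of slow states. Nor can it enlarge the set of moving states.

Secondly, a state which is fresh at $t$ is fresh at every $t'\in[t,n]$. If $\nu_{t'}(s)\le2\nu_t(s)$ this follows from (A2). Otherwise $h_{t'}(s)\ge\nu_{t'}(s)/2$, and it follows from (A4).

Thirdly, let $s$ be fresh at $t$ and put $H:=\min\{h_t(s),\nu_t(s)^p\}$. By (A2), $\gamma(i)=O(i^{-1/2})$. Together with (A4) this gives

$$H\gtrsim M,\qquad \log\nu_t(s)\ll1/\gamma(\nu_t(s))\ll H.\tag{3.1}$$

Also, for $\eta\le1/2$ and $t'\le t$,

$$\nu_t(s)-\nu_{t'}(s)\le\eta H\quad\Longrightarrow\quad\tau_s(t',t)\le\eta H\,c_\alpha(\nu_t(s)/2)^{-p}\le2c_\alpha\eta.\tag{3.2}$$

**Lemma 3.5.** *In any window $w$, let $s$ be fresh at $t$ and let $\lim\pi_t(s,a)>0$. Then for $v\in[t,n]$,*

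$$\lim[Q_t(s,a)-Q_v(s,a)]\le\beta\Delta(w).$$

*Proof.* Let $\delta:=\lim\pi_t(s,a)$ and fix $\eta\in(0,1/4]$ with $4c_\alpha\eta\le\delta/3$. Choose $m\le t_0\le t_1\le t$ so that $s$ is visited $\lfloor\eta H\rfloor$ times in each of $[t_0,t_1)$ and $[t_1,t)$. By (3.2), $\pi_l(s,a)\ge\delta/2$ throughout $[t_0,t]$.

By Lemma 3.3(iii) and (3.1), for each successor $s'$, each of the two intervals contains $\gtrsim H$ transitions $(s,a,s')$. In particular $(s,a)$ survives. The first interval makes every successor active at $t_1$. In the second, each update of $(s,a)$ has step size at least $\gamma(\nu_t(s))$, so by (3.1) the weight of $q_{t_1}$ in $q_t$ is $o(1)$. Hence

$$q_t\le\max_{t_1\le l<t}Y_l+o(1),\qquad q_v\ge\min\Big\{q_t,\ \min_{t\le l'\le v}Y_{l'}\Big\}.$$

For these $l$ and $l'$ every successor is active at $l$, and $l\le l'$. Therefore $\lim[Y_l-Y_{l'}]\le\beta\Delta(w)$, and the claim follows. ∎

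Call a window *minimal* if it has least rank among the windows with positive fall. The next two lemmas lead to a proof that there is no such window.

**Lemma 3.6.** *In a minimal window, the supremum defining $\Delta(w)$ is unchanged if $s$ is required to be fresh at $u$.*

*Proof.* Let $s$ be active but not fresh at $u$, and let $v\in[u,n]$.

Suppose that $s$ is young. Choose $m'\in[m,u]$ with $h_{m'}(s)=\lfloor h_u(s)/2\rfloor$, and let $w':=(m',n,M^p)$. Every state which is young in $w'$ is young in $w$. The state $s$ is not young in $w'$, because $\nu_{m'}(s)\gtrsim M$. Thus $k'\le k-1$, so that $\underline M'=M^{p^{k'+1}}\ge\underline M$ and no new state is slow. The window $w'$ has smaller rank, and hence zero fall. Since $s$ is active at $u$ in $w'$, we obtain $\lim[V_u(s)-V_v(s)]\le0$.

Suppose instead that $s$ is not young, and put $N:=\nu_u(s)$. Then $1/\gamma(N)\gtrsim h_u(s)\gtrsim M\ge\underline M$, so $s$ is slow. Let $u'$ be the earlier of $v$ and the first time at which the counter of $s$ equals $2N$. Let $w':=(0,u',N)$. By (A4),

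$$\underline M'\ge N^{p^K}\gg1/\gamma(2N)\gtrsim\underline M.$$

So every state which is slow in $w'$ is slow in $w$, and $s$ is not slow in $w'$. Again $w'$ has smaller rank, and $s$ is active at $u$ in it. Hence $\lim[V_u(s)-V_{u'}(s)]\le0$.

If $u'=v$ there is no fall. Otherwise $h_{u'}(s)\ge\nu_{u'}(s)/2$, so $s$ is fresh at $u'$ in $w$, and replacing $u$ by $u'$ does not decrease the limit. ∎

**Lemma 3.7.** *In a minimal window, let $s$ be moving and fresh at $t$, and let $\lim\pi_t(s,a)>0$. If $v\in[t,n]$ and $\lim\tau_s(t,v)<\infty$, then*

$$\lim[Q_t(s,a)-Q_v(s,a)]\le0.$$

*Proof.* The step sizes at $s$ after time $t$ are $o(1)$. We may therefore cut $[t,v]$ into a bounded number of intervals, on each of which $\tau_s\le\theta/2$. At every left endpoint $s$ is fresh. The probability of $a$ there has a positive limit, because $\pi_{l+1}(s,a)\ge(1-\alpha_l(s))\pi_l(s,a)$. It is thus enough to treat the case $\tau_s(t,v)\le\theta/2$.

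Fix $\eta\in(0,1/2]$ with $2c_\alpha\eta\le\theta/2$, and choose $m'\in[m,t]$ with $\nu_t(s)-\nu_{m'}(s)=\lfloor\eta H\rfloor$. In $w':=(m',v,M)$ the state $s$ is fresh at $t$ by (3.1), and is not moving by (3.2). Hence $w'$ has smaller rank and $\Delta(w')=0$. Apply Lemma 3.5 in $w'$. ∎

**Lemma 3.8.** *Every window has zero fall.*

*Proof.* Otherwise take a minimal window, with fall $\Delta>0$. Let $s$ be fresh at $u$, let $v\in[u,n]$, and suppress $s$ from the notation. Iterating (2.2) gives the convex combination

$$\pi_v=\omega\,\pi_u+\sum_{t=u}^{v-1}\omega_tb_t,\qquad\omega_t:=\alpha_t\prod_{l=t+1}^{v-1}(1-\alpha_l),\qquad\omega:=1-\sum_t\omega_t.$$

Only visits to $s$ contribute to the sum, and at these times $b_t\cdot Q_t\ge\pi_u\cdot Q_t$. Consequently

$$V_u-V_v\le\max_{u\le t\le v}\pi_u\cdot(Q_u-Q_t)+E,\qquad E:=\sum_{t,a}\omega_tb_t(a)\big[Q_t(a)-Q_v(a)\big].\tag{3.3}$$

By Lemma 3.5 the maximum has limit at most $\beta\Delta$, since actions with $\lim\pi_u(a)=0$ contribute $o(1)$.

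To bound $E$, fix $\delta>0$ and discard the terms with $\pi_t(a)<\delta$. If $t^*$ is the last such time for the action $a$, its discarded weight is at most

$$\sum_{t\le t^*}\omega_tb_t(a)\le\pi_{t^*+1}(a)\le\delta+o(1).$$

The discarded terms therefore contribute at most $2B|\mathcal A(s)|\delta$ in the limit.

If $s$ is not moving, then $\lim\sum_t\omega_t\le\theta$, and Lemma 3.5 applies to every remaining term. Letting $\delta\to0$ gives $\lim E\le\theta\beta\Delta$.

If $s$ is moving, fix $T$ and discard also the terms with $\tau_s(t+1,v)>T$. Their total weight is at most $e^{-T}$. Lemma 3.7 applies to every remaining term. Letting $\delta\to0$ and $T\to\infty$ gives $\lim E\le0$.

In both cases $\lim[V_u-V_v]\le\beta(1+\theta)\Delta$. Lemma 3.6 now gives $\Delta\le\beta(1+\theta)\Delta$, a contradiction. ∎

### 3.4 Proof of Theorem 3.1

Suppose that $V_n(s)$ does not converge. Then $s$ is visited infinitely often, and there are sequences of times $u\le v$ tending to infinity along which $V_u(s)-V_v(s)$ exceeds a positive constant. The window $(0,v,\nu_u(s))$ contradicts Lemma 3.8. Hence $V_n$ has a limit $V_\infty$.

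By (A4), $\sum\gamma(n)=\infty$. Lemma 3.3(ii) then shows that for each surviving pair

$$Q_n(s,a)\to Q_\infty(s,a)=r(s,a)+\beta\sum_{s'}P_{ss'}(a)V_\infty(s').\tag{3.4}$$

The other action values are eventually constant.

Let $s$ survive. An action which does not maximise $Q_\infty(s,\cdot)$ is eventually never a best response, so its probability tends to zero because $\sum\alpha(n)=\infty$. If $(s,a)$ does not survive, then $\sum_n\mathbb I_{\{s_n=s\}}\pi_n(s,a)<\infty$ by (A3) and Lévy's lemma, so again $\pi_n(s,a)\to0$.

It follows that $V_\infty(s)$ is the maximum of $Q_\infty(s,a)$ over the surviving actions, and that $\pi_n(s)$ concentrates on the maximisers. Together with (3.4) this is the Bellman equation of the surviving MDP, whose solution is unique. ∎

## 4. Failure of Two-timescale Separation

We now prove Theorem 3.2. The MDP has two identical modules. One stores an outdated high value, and releasing it causes a fall. The fall is magnified and then passed up a chain of states with ever larger counters. At the top of the chain it leaves the other module holding an outdated high value, and the roles are exchanged.

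### 4.1 The Decision Process

Put $\Lambda:=\log g/\log p>1$, $J:=\lfloor2\Lambda\rfloor-1$ and $y_i:=4-i/J$. A module consists of *cells* $\mathsf C,\mathsf D$, a *fork* $\mathsf F$, *relays* $\mathsf U_0,\dots,\mathsf U_J$ and *latches* $\mathsf L_0,\dots,\mathsf L_J$. A prime denotes the corresponding state of the other module. With one common state $\mathsf Z$ there are $4J+11\le8\Lambda+7$ states. The *ordinary* actions are as follows.

| State | Action | Reward | Next state |
|---|---|---|---|
| $\mathsf Z$ | only | $0$ | $\mathsf Z$ |
| $\mathsf C$ | only | $0$ | $\mathsf L_J'$ |
| $\mathsf D$ | only | $0$ | $\mathsf U_0$ |
| $\mathsf F$ | direct | $0$ | $\mathsf U_0$ |
| $\mathsf F$ | detour | $-2$ | $\mathsf D$ |
| $\mathsf U_i$ | forward | $\epsilon$ | $\mathsf L_{i-1}$, or $\mathsf C$ if $i=0$ |
| $\mathsf U_i$ | exit | $0$ | $\mathsf Z$ |
| $\mathsf L_i$ | forward | $0$ | $\mathsf U_i$, or $\mathsf F$ if $i=0$ |
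| $\mathsf L_i$ | exit | $-y_i$ | $\mathsf Z$ |

Put $z:=3\beta^2-\epsilon$, and choose $\beta,\epsilon\in(0,1)$ so that

$$\beta z>2,\qquad\beta(2+\beta^2z)>y_0,\qquad\beta(\beta y_{i-1}-\epsilon)>y_i\quad(1\le i\le J).\tag{4.1}$$

This is possible because the inequalities hold at $(\beta,\epsilon)=(1,0)$.

Let $B_0:=4/(1-\beta)$. Every state also has a *jump* to every state, with reward $-3B_0$, initial value $-2B_0$ and initial probability zero. Ordinary action values will start in $[-B_0,B_0]$. By induction they stay there, jump values stay at most $-2B_0$, and the actor never gives weight to a jump.

Assign to each module state an exponent $e(s)>0$, the same in both modules, such that

$$e(\mathsf L_0)<e(\mathsf F),\quad p\,e(\mathsf F)<g\,e(\mathsf D),\quad e(\mathsf D)<e(\mathsf U_0),\quad p\,e(\mathsf U_0)<g\,e(\mathsf C),\tag{4.2}$$

$$e(\mathsf L_i)<e(\mathsf U_i),\quad p\,e(\mathsf U_i)<e(\mathsf L_{i-1})\quad(1\le i\le J),\qquad e(\mathsf C)<e(\mathsf L_J).\tag{4.3}$$

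To see that this can be done, set $e(\mathsf L_0)=1$. Then (4.2) allows $e(\mathsf C)$ arbitrarily close to $(p/g)^2=p^{2-2\Lambda}$. The first two conditions of (4.3) allow $e(\mathsf L_J)$ arbitrarily close to $p^{-J}$. The latter is larger, since $p<1$ and $J>2\Lambda-2$.

Choose $\delta>0$ so that $3\delta$ is smaller than every non-zero difference between the numbers $0$, $g\,e(s)$, $p\,e(s)$ and $e(s)$, as $s$ varies. Choose $\lambda>1$ with $e(\mathsf C)/\lambda>e(\mathsf C)-\delta$.

### 4.2 The Action Rule

At each iteration the agent draws from $\pi_n(s_n)$ with probability $\kappa$, and otherwise obeys a controller. Thus (A3) holds. The controller works in rounds $k=1,2,\dots$, with parameter $X=X_k:=X_0^{\lambda^k}$ for a large $X_0$. All lengths below are rounded up.

A *phase at $s$ of length $N$* starts at $\mathsf Z$. For $N$ iterations the controller jumps to $s$ from every other state, and at $s$ picks an ordinary action uniformly. It then chooses the jump to $\mathsf Z$ until that state is reached. We use four kinds of phase:

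- to *evaluate* $s$, take $N=X^{g\,e(s)+\delta}$;
- to *improve* $s$, take $N=X^{p\,e(s)+\delta}$;
- to *train* $s$, take $N=X^{e(s)}$;
- to *wait at* $s$, take $N=X^{e(s)}$, but let the controller's action at $s$ be the jump to $s$.

The modules exchange roles after each round. A round consists of five steps.

1. Wait at each $\mathsf U_i$. Then train $\mathsf D,\mathsf F,\mathsf L_0,\dots,\mathsf L_J,\mathsf C'$ in this order.
2. Improve $\mathsf U_J,\mathsf U_{J-1},\dots,\mathsf U_0$ in this order.
3. Evaluate $\mathsf C$, then $\mathsf U_0$. Improve $\mathsf F$. Evaluate $\mathsf D$, then $\mathsf F$. Improve $\mathsf L_0$, then $\mathsf U_0$.
4. For $i=1,\dots,J$ in turn, evaluate $\mathsf U_i$, improve $\mathsf L_i$, and improve $\mathsf U_i$.
5. Choose jumps uniformly for $X^\delta$ iterations, and return to $\mathsf Z$.

### 4.3 Proof of Theorem 3.2

Throughout, $o(1)$ denotes a quantity tending to zero as $X_0\to\infty$, uniformly over rounds.

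**Effect of one phase.** Any two consecutive iterations of a phase contain a play of each action used by the controller at $s$ with conditional probability at least $(1-\kappa)^2/2$. So, outside an event of probability $e^{-\Omega(N)}$, each such action is played $\Omega(N)$ times in each half of the phase, and the return to $\mathsf Z$ takes at most $N$ iterations. Similarly, outside an event of probability $e^{-\Omega(X^\delta)}$, step 5 lasts $O(X^\delta)$ iterations and plays every jump and the ordinary action of $\mathsf Z$. We discard these events.

Consider a phase at $s$ other than waiting. Suppose that $\nu(s)=O(X^{e(s)})$, and that the values $V$ at the ordinary successors of $s$ change by $o(1)$ during the phase. Then (2.1) and (2.2) give the following.

- From the middle of the phase onwards, every ordinary action at $s$ is *accurate*, meaning that $Q(s,a)=r(s,a)+\beta V(s')+o(1)$ for its next state $s'$.
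- Evaluation changes $\pi(s)$ by $o(1)$, provided that $\nu(s)\asymp X^{e(s)}$ or $s$ is a cell.
- If one action is better by a fixed margin, improvement or training leaves the other with probability $e^{-\Omega(X^\delta)}$.

In the last case we call the worse action *dropped* for as long as it is not a best response. Its probability can only decrease during that time. The current round and the next two have length polynomial in $X$. We may therefore discard the event that the actor draws the action, while it is dropped, in these rounds. Actions with initial probability zero also count as dropped. For large $X_0$, the events discarded on account of round $k$ have total probability at most $\exp(-X_k^{\delta/2})$.

A relay or latch is *shut* if its forward action is dropped and has a value below the exit reward. Our initialisation will make every exit value at least its reward and within $o(1)$ of it, and this persists because $V(\mathsf Z)=0$. A shut state therefore stays shut until its forward action is played.

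Now consider a state $s'\ne s$ visited during a phase of length $N$. Its value $V(s')$ changes by $o(1)$ in each of the following cases.

- **(H1)** It is shut, or it has a single undropped ordinary action, which is accurate and is best by a fixed margin.
- **(H2)** Its ordinary actions are accurate, $\nu(s')\asymp X^{e(s')}$ and $N\le X^{p\,e(s')-\delta}$.
- **(H3)** It is a cell whose action has been played at least $X^{e(s')-\delta}$ times, and $N\le X^{g\,e(s')-2\delta}$.

In (H2) the actor has too little time to move, and in (H3) the same is true of the critic. In (H1) and (H2) we also need the relevant successor values to change by $o(1)$. In every phase below the ordinary actions in use form an acyclic graph ending at $\mathsf Z$, so this follows by induction from $\mathsf Z$.

**Effect of one round.** Suppose that at the start of a round

- **(I1)** all relays of both modules, and the latch $\mathsf L_J'$, are shut;
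- **(I2)** $V(\mathsf C)\ge-\epsilon/2$, and the action of $\mathsf C$ has been played at least $X^{e(\mathsf C)-\delta}$ times;
- **(I3)** $\nu(s)\le X^{e(s)}$ for every module state.

The table follows steps 1–4, with all values given up to $o(1)$. Its middle column lists the visited states which use (H2) or (H3), the required length bounds being supplied by (4.2) and (4.3). Every other visited state, apart from the one at which the phase takes place, satisfies (H1). The comparisons in the last column follow from (4.1).

| Phase | States using (H2), (H3) | Outcome |
|---|---|---|
| wait at $\mathsf U_i$ | none | $V(\mathsf U_i)=0$; it stays shut |
| train $\mathsf D,\mathsf F,\mathsf L_i,\mathsf C'$ | none | each has $V=0$; detour and latch exits are dropped |
| improve $\mathsf U_i$, $i=J,\dots,1$ | none | forward has value $\epsilon$; exit is dropped |
| improve $\mathsf U_0$ | $\mathsf C$: (H3) | forward has value $\ge\epsilon/2$; exit is dropped |
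| evaluate $\mathsf C$ | none | $V(\mathsf C)=-3\beta$ |
| evaluate $\mathsf U_0$ | none | $V(\mathsf U_0)=-z$ |
| improve $\mathsf F$ | $\mathsf U_0$: (H2); $\mathsf D$: (H3) | $-\beta z<-2$, so direct is dropped |
| evaluate $\mathsf D$ | $\mathsf U_0$: (H2) | $V(\mathsf D)=-\beta z$ |
| evaluate $\mathsf F$ | $\mathsf U_0$: (H2) | $V(\mathsf F)=-2-\beta^2z$ |
| improve $\mathsf L_0$ | $\mathsf F,\mathsf U_0$: (H2) | $\mathsf L_0$ shuts, with $V=-y_0$ |
| improve $\mathsf U_0$ | none | $\mathsf U_0$ shuts |
| evaluate $\mathsf U_i$ | none | $V(\mathsf U_i)=\epsilon-\beta y_{i-1}$ |
| improve $\mathsf L_i$ | $\mathsf U_i$: (H2) | $\mathsf L_i$ shuts, with $V=-y_i$ |
| improve $\mathsf U_i$ | none | $\mathsf U_i$ shuts |

It remains to check the bounds on the counters. The lower bounds come from step 1 and (I2). For the upper bounds, note that $e$ increases along every ordinary transition between module states, except $\mathsf U_i\to\mathsf L_{i-1}$.

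That transition occurs only in phases of length at most $X^{p\,e(\mathsf U_i)+\delta}\le X^{e(\mathsf L_{i-1})}$. It is never followed along ordinary actions by a second transition of the same kind, because $\mathsf U_{i-1}$ is still shut in step 2 and $\mathsf L_{i-1}$ is shut in step 4. Thus every phase which visits $s$ has length $O(X^{e(s)})$, and $\nu(s)=O(X^{e(s)})$ throughout the round.

The cell $\mathsf C'$ is not visited in steps 2–4. In step 5 its value changes by $o(1)$, by (H3), and shut states stay shut. So at the end of the round all relays and $\mathsf L_J$ are shut, $V(\mathsf C')=o(1)$, and the action of $\mathsf C'$ has been played $\Omega(X^{e(\mathsf C)})$ times. By the choice of $\lambda$, (I1)–(I3) hold for $X^\lambda$ with the modules exchanged. Each forward action in (I1) was dropped within the preceding two rounds, or still has probability zero.

**The first round.** Initially let all relays and latches choose exit, with forward values $-4$ and exit values equal to their rewards. The one exception is the exit value of $\mathsf L_J'$, which starts at $0$. All other ordinary values start at $0$, and the forks choose direct.

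Before round 1, starting from $\mathsf C$, the controller plays the action of $\mathsf C$ a total of $X_0^{e(\mathsf C)}$ times. It then plays the exit of $\mathsf L_J'$ equally often, using jumps in between. With positive probability it is obeyed throughout this finite period. Then $V(\mathsf C)=0$, the exit value of $\mathsf L_J'$ is $-3+o(1)$, and (I1)–(I3) hold for $X_1$.

For large $X_0$ we have $\sum_k\exp(-X_k^{\delta/2})<1$, so with positive probability all rounds proceed as described. Every pair is then played infinitely often. The forward value at $\mathsf L_J$ is infinitely often near $0$ and infinitely often below $-3$, and the exit probability there has upper limit one. This exit is strictly suboptimal, since going forward and then exiting at $\mathsf U_J$ earns $0$. ∎

## 5. An Application: Learning without Exploration

We now remove the uniform exploration used in [12]. Let $a_n$ be drawn from $\pi_n(s_n)$, with $\pi_0$ of full support. Assume (A1), (A2), $\alpha(n)=O(1/n)$ and $n\gamma(n)\to\infty$. An MDP is *communicating* if every state can be reached from every other under some choice of actions. Put

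$$\psi(k):=\prod_{i=1}^k(1-\alpha(i)),\qquad G(k):=\sum_{i=0}^{k-1}\psi(i),$$

and extend $G$ to $[0,\infty)$ by linear interpolation.

With one state, (2.2) is the pursuit rule for learning automata, which Martin and Tilak [10] analysed with vanishing step sizes. The use of local counters to obtain infinitely many visits follows Singh et al. [13]. Theorem 3.1 supplies the step from infinitely many visits to convergence.

**Corollary 5.1.** *We have $Q_n\to Q^*$ almost surely, for every communicating MDP and all such initial values, if and only if $\sum_k\psi(k)=\infty$. For $\alpha(n)=c/(n+n_0)$ this means $c\le1$.*

*Proof.* By (2.2), $\pi_n(s,a)\ge\pi_0(s,a)\psi(\nu_n(s))$. If $\sum\psi(k)=\infty$, Lévy's lemma shows that every action at a surviving state survives. Since the MDP is communicating, all pairs survive, and Theorem 3.1 applies.

Conversely, take one state and two actions with rewards $1$ and $2$, and let $Q_0=(1,0)$ and $\pi_0=(1/2,1/2)$. Until the second action is played, the first is the only best response. So the second is never played with probability $\prod_n(1-\psi(n)/2)$, which is positive if $\sum\psi(k)<\infty$. Finally, $\psi(k)\asymp k^{-c}$ for the stated step sizes. ∎

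The next result shows how far this process is from having a minimum update proportion.

**Corollary 5.2.** *Let $\sum\psi(k)=\infty$. Suppose that the MDP is communicating and has a unique optimal strategy, whose transition matrix $P^*$ has one recurrent class. Let $d(s)$ be the least number of suboptimal actions on a possible path from that class to $s$. Then almost surely, with random constants,*

$$\nu_n(s)\asymp G^{\circ d(s)}(n),$$

*where $G^{\circ d}$ is the $d$-fold iterate of $G$.*

*Proof.* By Corollary 5.1 the best responses are eventually optimal. For a suboptimal action, $\pi_n(s,a)$ is therefore eventually a positive multiple of $\psi(\nu_n(s))$, and Lévy's lemma gives $\phi_n(s,a)\asymp G(\nu_n(s))$. The same lemma shows that the number of transitions $(s,a,s')$ is asymptotic to $P_{ss'}(a)\phi_n(s,a)$.

The function $G$ is increasing and concave with $G(0)=0$, so it preserves the relation $\asymp$. Also $G(x)=o(x)$. Hence every limit point of $\nu_n/n$ is stationary for $P^*$, which proves the claim when $d(s)=0$. Following a path with $d(s)$ suboptimal actions gives the lower bound in general.

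For $k\ge1$ let $T_k:=\{s:d(s)\ge k\}$. This set can be entered only by a suboptimal action at a state with $d(s)=k-1$. Counting arrivals at $s'\in T_k$ gives

$$\nu_n(s')\le(1+o(1))\sum_{s\in T_k}\nu_n(s)P^*_{ss'}+O\Big(\max_{d(s)\ge k-1}G(\nu_n(s))\Big).$$

The restriction of $P^*$ to $T_k$ has spectral radius below one. Thus $\max_{T_k}\nu_n$ is of at most the order of the last term, and the upper bound follows by induction on $k$. ∎

The fictitious play step size $\alpha(n)=1/(n+1)$ lies exactly at the threshold, and has $G(n)\sim\log n$. In the setting of Corollary 5.2 the agent plays of order $\log n$ suboptimal actions. A state two mistakes away is visited of order $\log\log n$ times, and one three mistakes away of order $\log\log\log n$ times. All the optimal action values are nevertheless learned.

## 6. Summary

For the best-response actor-critic, the minimum update proportion can be replaced by the requirement that the agent follows its actor with a fixed positive probability. The price is a stronger separation of step sizes. The condition $g<p^K$ suffices, and the power $K$ is correct up to a constant factor. An actor with step sizes of order $1/n$ pays no such price, and, like Q-learning, needs only infinitely many visits to each pair.

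We have not determined the best constant in (1.2). The counterexample also uses a discount factor near one and exploration designed for the MDP. Whether the same cycling can occur under purely on-policy play remains open.

## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 3.3(i) and (ii)

Fix a pair and write $\gamma_n$ for $\gamma_n(s,a)$. Let $\xi_n$ be $\mathcal F_{n+1}$-measurable with mean zero given $(\mathcal F_n,a_n)$, and suppose that its conditional variances are almost surely bounded in $n$. Define

$$W_0=0,\qquad W_{n+1}=(1-\gamma_n)W_n+\gamma_n\xi_n.$$

Since $\sum_n\gamma_n^2\le\sum_k\gamma(k)^2$, the martingale $\sum\gamma_n\xi_n$ converges almost surely. Its tails $T_n:=\sum_{l\ge n}\gamma_l\xi_l$ tend to zero, and

$$W_{n+1}+T_{n+1}=(1-\gamma_n)(W_n+T_n)+\gamma_nT_n.$$

Hence $W_n$ is bounded, and it tends to zero whenever $\sum\gamma_n=\infty$. By (A4) this is so for every surviving pair.

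First take $\xi_n=R_n-r(s_n,a_n)$, and let $\bar W$ bound the resulting sequences for all pairs. The update of $\hat Q_n:=Q_n-W_n$ is a convex combination of its old value and $r(s_n,a_n)+\beta V_n(s_{n+1})$. Also $\|V_n\|_\infty\le\|\hat Q_n\|_\infty+\bar W$. By induction,

$$\|\hat Q_n\|_\infty\le\max\Big\{\|Q_0\|_\infty,\ \frac{\|r\|_\infty+\beta\bar W}{1-\beta}\Big\},$$

which proves (i).

Now let $\xi_n$ be $R_n+\beta V_n(s_{n+1})$ minus its conditional mean. By (i) its conditional variances are almost surely bounded. The sequence $q_n:=Q_n(s,a)-W_n$ then satisfies (ii). ∎

### A.2 Proof of Lemma 3.3(iii)

Fix $(s,a,s')$. At the $i$th visit to $s$, let $\zeta_i$ be the indicator of the transition $(s,a,s')$ minus its conditional probability. Put $\zeta_i=0$ if that visit never occurs. These are martingale differences bounded by one, so Azuma's inequality gives, for $1\le N\le k$,

$$\mathbb P\Big(\sum_{i=k-N+1}^k\zeta_i<-\sqrt{8N\log k}\Big)\le k^{-4}.$$

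These bounds are summable over $N\le k$ and $k$, so only finitely many of the events occur. By (A1) and (A3), the conditional probability of the transition at a visit at time $l$ is at least $\kappa\pi_l(s,a)P_{ss'}(a)$. Taking $k=\nu_{t'}(s)$ proves the claim. ∎

## References

[1] D. P. Bertsekas and H. Yu. Q-learning and enhanced policy iteration in discounted dynamic programming. *Mathematics of Operations Research*, 37:66–94, 2012.

[2] V. S. Borkar. Stochastic approximation with two time scales. *Systems & Control Letters*, 29:291–294, 1997.

[3] Y. Chen. Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration. arXiv:2606.15978, 2026.

[4] M. D'Andrea and B. Light. Equilibrium in multi-agent reinforcement learning. arXiv:2608.22840, 2026.

[5] I. Hamza and Z. Chen. Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639, 2026.

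[6] Y. Hu, Z. Ji and M. Telgarsky. Actor-critic is implicitly biased towards high entropy optimal policies. arXiv:2110.11280, 2021.

[7] C. Ju and G. Lan. Auto-exploration for online reinforcement learning. arXiv:2512.06244, 2025.

[8] V. R. Konda and V. S. Borkar. Actor-critic-type learning algorithms for Markov decision processes. *SIAM Journal on Control and Optimization*, 38:94–123, 1999.

[9] Y. Li and G. Lan. Policy mirror descent inherently explores action space. arXiv:2303.04386, 2023.

[10] R. Martin and O. Tilak. On ε-optimality of the pursuit learning algorithm. *Journal of Applied Probability*, 49:795–805, 2012.

[11] O. Oliviers and G. Vinnicombe. Exploring starts are not enough: counterexamples and a fix for Monte Carlo exploring starts. arXiv:2606.15247, 2026.

[12] S. Perkins and D. S. Leslie. Asynchronous stochastic approximation with differential inclusions. *Stochastic Systems*, 2:409–446, 2012.

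[13] S. Singh, T. Jaakkola, M. L. Littman and C. Szepesvári. Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning*, 38:287–308, 2000.

[14] J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202, 1994.

[15] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

[16] R. J. Williams and L. C. Baird. Analysis of some incremental variants of policy iteration: first steps toward understanding actor-critic learning systems. Technical report, Northeastern University, 1993.
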